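\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jA}{\langle A\rangle}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{Polynomial Turnpike Property for a Class of Nonlinear Oscillating Systems with Large Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a pointwise polynomial turnpike theorem for globally well-posed semilinear systems with a skew-adjoint linear part, a bounded control operator and a quadratic tracking cost. The linearization need not be exponentially stabilizable. We assume strict dissipativity, that states with $\gamma$ derivatives have finite cost for the linearization, and that the nonlinearity gains more than $\gamma$ derivatives. For $s$ in an explicit range, every optimal trajectory starting from a finite-cost state with $s$ derivatives, of any size, then approaches the turnpike in the energy norm with exponent $(s-\gamma)/(2\gamma)$. This exponent is in general optimal for the costate and for the mean-square deviation. Fixed endpoints are treated under exact controllability in a smaller space. The results apply to the nonlinear rotating body-beam system, for targets near a noncritical uniform rotation. For small targets, they also apply to defocusing waves controlled from any open subset of a negatively curved surface (large data) or of a flat torus (small data).
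\end{abstract}

\section{Introduction}
An undamped flexible structure with finitely many bounded actuators cannot be stabilized exponentially, and neither can a wave equation whose control region stays away from a geodesic. Smooth solutions can often still be made to decay at a polynomial rate, which is governed by resolvent estimates at high frequencies (see, e.g., \cite{BT,AL,CPSST}). Here we study the corresponding question for the optimal trajectories of \emph{nonlinear} systems on long time intervals.

The turnpike property says that such trajectories stay near an optimal steady state, except near the initial and final times. Its integral forms are closely tied to strict dissipativity \cite{GM,TZh}. Pointwise exponential estimates for nonlinear problems were obtained locally in \cite{TZ,TZZ}, and for large initial data in \cite{Pighin,EGPZ,Trelat}. These results concern systems that are exponentially stabilizable or exactly controllable in the state space. For linear hyperbolic problems without these properties, averaged estimates were proved in \cite{PZ,HZ}. Recently, Zuyev and Tr\'elat \cite{ZT} found a pointwise polynomial estimate for infinitely many linear oscillators with a spectral gap and one control. Their estimate holds in a weak norm and with a free endpoint. They ask about the energy norm, the control, the sharp exponent, fixed endpoints, spectra without gap, and semilinear perturbations, for which they anticipate that only local results may hold.

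We prove a polynomial turnpike theorem for semilinear systems which is not local. It concerns every global minimizer of a nonconvex problem, and the initial state may be large. Four assumptions are made: the nonlinearity gains slightly more than $\gamma$ derivatives, solutions do not blow up, the problem is strictly dissipative, and states with $\gamma$ derivatives have finite cost for the linearized system. Initial states with $s$ derivatives, for $s$ in an explicit range, then give the turnpike exponent
$$\beta=\frac{s-\gamma}{2\gamma},$$
provided that they satisfy a finite-cost condition, which is also necessary. We know of no earlier pointwise turnpike rate for nonlinear partial differential equations in this regime.

For the rotating beam, we keep the centrifugal term omitted in \cite{ZT}. For targets near a noncritical uniform rotation and all data in the space $V_{0,\sigma}$ of \cite{ZT}, $\frac12<\sigma<\frac52$, we obtain the exponent $\sigma-\frac12$ in the energy norm. If $\sigma\ge1$, the final state may be prescribed as well. In comparison, \cite{ZT} gives exponents $\beta<\frac12$ in the weak norm of $V_{0,-\beta-1}$, for the linear model with $\sigma=1$.

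The proof uses minimality instead of a diagonalization of the Hamiltonian system. We first compare an optimal trajectory with its time translates, in the manner of Savar\'e's difference quotient method \cite{Savare}. This gives regularity in time, uniformly in the horizon. We then remove the low time frequencies on a central interval and correct the result to an admissible competitor. The resulting inequality is iterated as in the hole-filling technique \cite{Widman}. Comparison arguments were used for exponential turnpikes in \cite{EGPZ}, where exact controllability supplies the competitor.

Section~\ref{sec_main} contains the main statements, which are proved in Sections~\ref{sec_proof} and~\ref{sec_fixed}. Section~\ref{sec_crit} gives criteria for the assumptions. Beams and waves are treated in Sections~\ref{sec_beam} and~\ref{sec_wave}.

\section{Oscillating system with a nonlinear term}\label{sec_main}
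Let $H$ and $U$ be real Hilbert spaces and let $A$ be skew-adjoint on $H$. Put $\jA=(I-A^2)^{1/2}$ and let $H_s$, $s\in\R$, be the associated scale, with norms $\|x\|_s=\|\jA^sx\|$. Thus $H_0=H$, $H_1=D(A)$, and $H_{-s}$ is the dual of $H_s$. Fix
$$0<\gamma\le1,\qquad 0\le\nu\le\gamma,\qquad B\in\mathcal L(U,H_\nu).$$
The choice $\nu=0$ covers every bounded control operator. Consider the system
\begin{equation}\label{sys}
\dot x=Ax+F(x)+Bu.
\end{equation}
A \emph{trajectory} is a pair $(x,u)$, where $u$ is locally square integrable and $x$ is a mild solution in $H$. We assume the following.
\begin{itemize}
\item[(A1)] For some $\kappa\in(0,1]$, the map $F:H_{-\kappa}\to H_\gamma$ is $C^1$, and $F'$ is Lipschitz on bounded sets.
\item[(A2)] If $(x(0),u)$ ranges over a bounded subset of $H\times L^2(0,1;U)$, then the solutions exist on $[0,1]$ and are uniformly bounded in $H$.
\end{itemize}
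Given a target $(\bar x,\bar u)\in H\times U$, set $\ell(x,u)=\frac12\|x-\bar x\|^2+\frac12\|u-\bar u\|^2$.

\begin{problem}{\em (Static problem)}\label{pb_stat}
Minimize $\ell(x,u)$ subject to $Ax+F(x)+Bu=0$.
\end{problem}

\begin{problem}{\em (Dynamic problem)}\label{pb_dyn}
Minimize $\int_0^T\ell(x,u)\,dt$ over the trajectories with $x(0)=x^0$. The endpoint $x(T)$ is either free or fixed at a given $x^1$.
\end{problem}

If $A$ has compact resolvent, Problem~\ref{pb_dyn} has a solution whenever it is feasible. Indeed, by (A2) and the Arzel\`a--Ascoli theorem, the states of a minimizing sequence are relatively compact in $C([0,T];H_{-\kappa})$. Solutions need not be unique. With a free endpoint, each solution has a costate $\La\in C([0,T];H)$ such that $\La(T)=0$ and
\begin{equation}\label{adj}
\dot\La=-(A+F'(x))^*\La+x-\bar x,\qquad u=\bar u+B^*\La .
\end{equation}
A \emph{steady extremal} is a constant solution $(\hat x,\hat u,\hat\La)\in H_1\times U\times H_1$ of \eqref{sys}--\eqref{adj}. We write $\hat A=A+F'(\hat x)$.
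\begin{itemize}
\item[(A3)] \emph{Strict dissipativity.} There are a steady extremal, a constant $c>0$ and a function $S:H\to\R$, bounded below, with $S(x)=\ip{\hat\La}{x-\hat x}+O(\|x-\hat x\|^2)$ on bounded sets, such that every trajectory satisfies
$$\big[S(x)\big]_a^b+c\int_a^b\big(\|x-\hat x\|^2+\|u-\hat u\|^2\big)dt\le\int_a^b\big(\ell(x,u)-\ell(\hat x,\hat u)\big)dt .$$
\item[(A4)] \emph{Finite linear cost.} For each $\xi\in H_\gamma$, the system $\dot\eta=\hat A\eta+B\upsilon$, $\eta(0)=\xi$, has a solution $(\eta,\upsilon)\in L^2(0,\infty;H\times U)$.
\end{itemize}
By (A3), $(\hat x,\hat u)$ is the only solution of Problem~\ref{pb_stat}. We show in Section~\ref{sec_crit} that (A3) holds whenever $\hat\La$ is small, and that (A4) follows from a resolvent estimate when $\hat A$ is skew-adjoint. Define
$$\cV(x^0)=\sup_{T>0}\ \inf\big\{\|(x-\hat x,u-\hat u)\|_{L^2(0,T)}\ :\ (x,u)\text{ is a trajectory},\ x(0)=x^0\big\}.$$

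\begin{theorem}\label{thm_free}
Assume {\rm(A1)--(A4)}, and let
$$\gamma<s<\max\{\gamma+\tfrac12,\,1+\nu\},\qquad \beta=\frac{s-\gamma}{2\gamma}.$$
For every $M>0$ there is $C>0$ with the following property. If $\|x^0\|_s+\cV(x^0)\le M$ and $T>0$, then every solution of Problem~\ref{pb_dyn} with free endpoint satisfies
\begin{equation}\label{main}
\|x(t)-\hat x\|+\|\La(t)-\hat\La\|_{-\gamma}+\|(x-\hat x,u-\hat u)\|_{L^2(d,T-d)}\le\frac{C}{(1+d)^{\beta}}
\end{equation}
for all $t\in[0,T]$, where $d=\min\{t,T-t\}$. If moreover $s>2\gamma-\nu$, then
\begin{equation}\label{main_u}
\|u(t)-\hat u\|\le C(1+d)^{-\beta+\frac{\gamma-\nu}{2\gamma}}.
\end{equation}
The set $\{x^0\in H_\gamma:\cV(x^0)<\infty\}$ is open in $H_\gamma$ and contains $\hat x$.
\end{theorem}

Taking $t=0$ shows that $\cV(x^0)<\infty$ is necessary for \eqref{main}.

A fixed endpoint requires exact controllability, which we assume only in the smaller space $Y=H_{2\gamma}$. Put $L_hu=\int_0^he^{(h-t)A}Bu(t)\,dt$.
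\begin{itemize}
\item[(A5)] We have $\gamma\le\frac12$, and (A1) holds with $Y$ in place of $H_\gamma$. For some $\mu\in(0,\frac12]$,
\begin{equation}\label{adm}
\|L_hu\|_\gamma+h^\gamma\|L_hu\|_{2\gamma}\le Ch^\mu\|u\|_{L^2(0,h)},\qquad 0<h\le1 .
\end{equation}
The pair $(\hat A,B)$ is exactly controllable in $Y$ in some time $T_0\ge1$.
\end{itemize}
If $B$ is admissible in $Y$, then \eqref{adm} holds with $\mu=\min\{\gamma,\frac14\}$, by interpolation.

\begin{theorem}\label{thm_fixed}
Assume {\rm(A2)}, {\rm(A3)} and {\rm(A5)}. Let $2\gamma\le s<\gamma+\frac12+\mu$ and $x^0,x^1\in H_s$. Suppose that \eqref{sys} can be steered from $x^0$ to $\hat x$, and from $\hat x$ to $x^1$, in finite time. Then there is $C>0$ such that, for all large $T$, every solution of Problem~\ref{pb_dyn} with $x(T)=x^1$ satisfies
\begin{equation}\label{main_fixed}
\|x(t)-\hat x\|+\|(x-\hat x,u-\hat u)\|_{L^2(d,T-d)}\le C(1+d)^{-\beta},\qquad t\in[0,T],
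\end{equation}
with $\beta$ and $d$ as in Theorem~\ref{thm_free}.
\end{theorem}

The next statement shows that the exponent in Theorem~\ref{thm_free} cannot be increased. Spaces are complexified where necessary.

\begin{proposition}\label{prop_sharp}
Let $F(0)=0$, $F'(0)=0$ and $(\bar x,\bar u)=0$, so that {\rm(A3)} holds with the zero extremal and $S=0$. Assume {\rm(A1)}, {\rm(A2)} and {\rm(A4)}. Suppose that there are $\lambda_k\to+\infty$ and unit vectors $e_k$ with
$$\|(i\lambda_k-A)e_k\|+\|B^*e_k\|\le C\lambda_k^{-2\gamma}.$$
Let $s>\gamma$. Then there are $c>0$, $t_k\to\infty$, and states $x^0_k$ with $\|x^0_k\|_s+\cV(x_k^0)$ bounded, such that for $T\ge2t_k$ every free-endpoint solution starting at $x_k^0$ satisfies
$$\|x\|_{L^2(t_k,2t_k)}\ge c\,t_k^{-\beta},\qquad \max_{[t_k,2t_k]}\|\La\|_{-\gamma}\ge c\,t_k^{-\beta}.$$
\end{proposition}

\begin{remark}\label{rem_smooth}
The index $\gamma$ in (A1) cannot be lowered. Take $H=U=\ell^2(\mathbb C)$, $\omega_k=2^k$, $0<\alpha<\gamma$, the zero target, and
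$$\dot x_k=i\omega_kx_k+\omega_k^{-\alpha}\frac{|x_k|\,x_k}{1+|x_k|}+\omega_k^{-2\gamma}u_k .$$
Then (A2)--(A4) hold, and (A1) holds with any index below $\alpha$ in place of $\gamma$. For $\rho=|x_k|$ and $g(\rho)=\omega_k^{-\alpha}\rho^2/(1+\rho)$, we have $\omega_k^{-4\gamma}|u_k|^2\ge(g(\rho)-\dot\rho)^2\ge-4g(\rho)\dot\rho$. Integrating until $\rho$ has been halved gives $\cV(x^0)^2\ge c\,\omega_k^{4\gamma-\alpha}|x_k^0|^3$ for $|x^0_k|\le1$. Hence, for $\gamma<s<(4\gamma-\alpha)/3$, there are arbitrarily small $x^0\in H_s$ for which \eqref{main} fails.
\end{remark}

\section{Proof of Theorem~\ref{thm_free}}\label{sec_proof}
Constants may depend on $M$ but never on $T$. We put $r=s-\gamma\in(0,1)$ and use the deviations
$$z=(y,v)=(x-\hat x,u-\hat u),\qquad q=\La-\hat\La .$$
We write $\ell(z)$ for $\ell(x,u)$, and set
$$N(y)=F(\hat x+y)-F(\hat x)-F'(\hat x)y,\qquad R(y,\tilde y)=N(\tilde y)-N(y)-N'(y)(\tilde y-y).$$
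On bounded subsets of $H$, (A1) gives
\begin{equation}\label{Nest}
\|N'(y)-N'(\tilde y)\|_{\mathcal L(H,H_\gamma)}\le C\|y-\tilde y\|,\qquad \|R(y,\tilde y)\|_\gamma\le C\|\tilde y-y\|_{-\kappa}^2,
\end{equation}
and we have $N(0)=0$, $N'(0)=0$. A pair $\tilde z=(\tilde y,\tilde v)$ has \emph{defect} $f$ if
$$\dot{\tilde y}=\hat A\tilde y+N(\tilde y)+B\tilde v+f.$$
Trajectories are the pairs with zero defect. Equations \eqref{adj} become
\begin{equation}\label{qeq}
\dot q=-\hat A^*q+y-N'(y)^*\La,\qquad v=B^*q .
\end{equation}

\subsection{A priori bounds}
Since $e^{tA}$ is unitary, a pair with bounded state satisfies, on every interval $I$ of length one,
\begin{equation}\label{loc}
\sup_I\|\tilde y\|\le C\|\tilde z\|_{L^2(I)}+\|f\|_{L^1(I;H)} .
\end{equation}
The same bound, with $f=0$, holds for the linearized system and for the difference of two bounded trajectories.

Let $(z,\La)$ solve \eqref{sys}--\eqref{adj} and let $\tilde z$ have defect $f$. Differentiating $\ip{\La}{\tilde y-y}$ gives
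\begin{equation}\label{id}
\int_a^b\big(\ell(\tilde z)-\ell(z)+\ip\La f\big)dt=\big[\ip{\La}{\tilde y-y}\big]_a^b+\int_a^b\Big(\frac12\|\tilde z-z\|^2-\ip{\La}{R(y,\tilde y)}\Big)dt .
\end{equation}
For the steady extremal and bounded $\tilde y$, this implies
\begin{equation}\label{id0}
\int_a^b\big(\ell(\tilde z)-\ell(0)+\ip{\hat\La}f\big)dt\le\big[\ip{\hat\La}{\tilde y}\big]_a^b+C\|\tilde z\|_{L^2(a,b)}^2 .
\end{equation}
Put $\|z\|_Z=\|z\|_{L^2(0,T)}+\sup_{[0,T]}\|y\|$.

\begin{lemma}\label{lem_apriori}
Every optimal trajectory satisfies $\|z\|_Z\le C$.
\end{lemma}
\begin{proof}
For any trajectory, each unit interval contains a time at which $\|y\|\le\|z\|_{L^2}$. By (A2), bounds on $\|x^0\|$ and $\|z\|_{L^2}$ therefore give a bound on $\|z\|_Z$. Since $\cV(x^0)\le M$, there is a trajectory $\tilde z$ from $x^0$ with $\|\tilde z\|_Z\le C$. Optimality and \eqref{id0} give $\int_0^T(\ell(z)-\ell(0))\,dt\le C$. Now (A3) bounds $\|z\|_{L^2}$.
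\end{proof}

\subsection{Correction of approximate trajectories}
The following lemma is what allows large data. It shows that the finite-cost property of the linearization persists along every square-integrable path.

\begin{lemma}\label{lem_corr}
Let $\tilde z$ have defect $f$ on $[0,T]$, and let $\|\tilde z\|_Z\le M_1$. There are $\eps_0,C>0$, depending on $M_1$ but not on $T$ or $\tilde z$, such that:
\begin{enumerate}
\item[(i)] if $\eps=\|\xi\|_\gamma+\|f\|_{L^1(0,T;H_\gamma)}\le\eps_0$, there is a trajectory $z'$ with $y'(0)=\tilde y(0)+\xi$ and $\|z'-\tilde z\|_Z\le C\eps$;
\item[(ii)] if $\dot\phi=-(\hat A+N'(\tilde y))^*\phi+g$ on $[a,b]\subset[0,T]$, then
\begin{equation}\label{obs}
\|\phi(a)\|_{-\gamma}\le C\big(\|\phi(b)\|+\|g\|_{L^2(a,b)}+\|B^*\phi\|_{L^2(a,b)}\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma\xi$ be the solution in (A4) of minimal norm, extended by zero to negative times. The map $\Gamma$ is linear, and it is bounded from $H_\gamma$ to $L^2$ by the open mapping theorem. By \eqref{loc}, its state component is also bounded in $L^\infty$. For $k\in L^1(0,T;H_\gamma)$, put
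$$(\eta,\upsilon)[\xi,k]=\Gamma\xi+\int_0^T\big(\Gamma k(t)\big)(\cdot-t)\,dt .$$
This pair solves $\dot\eta=\hat A\eta+B\upsilon+k$, $\eta(0)=\xi$. It depends causally on $k$, and its $Z$-norm is at most $C(\|\xi\|_\gamma+\|k\|_{L^1(H_\gamma)})$.

Define $Kk=N'(\tilde y)\eta[0,k]$. By \eqref{Nest}, for each interval $I$,
$$\|Kk\|_{L^1(I;H_\gamma)}\le C\|\tilde y\|_{L^2(I)}\|k\|_{L^1(0,T;H_\gamma)} .$$
Divide $[0,T]$ into intervals on which $C\|\tilde y\|_{L^2(I)}\le\frac12$. Their number can be bounded in terms of $M_1$. With respect to this division, $K$ is block lower triangular, with blocks of norm at most $\frac12$. Hence $I-K$ is invertible on $L^1(0,T;H_\gamma)$, with a bound depending only on $M_1$.

The pair $\tilde z+(\eta,\upsilon)[\xi,k]$ is a trajectory if and only if
$$(I-K)k=N'(\tilde y)\eta[\xi,0]-f+R\big(\tilde y,\tilde y+\eta[\xi,k]\big).$$
The first two terms on the right are $O(\eps)$ in $L^1(H_\gamma)$. On a ball $\|k\|_{L^1(H_\gamma)}\le C\eps$, the last term is $O(\eps^2)$ and has Lipschitz constant $O(\eps)$. The contraction principle proves (i).

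For (ii), solve the same equation on $[a,b]$ with the last two terms omitted. For each $\xi\in H_\gamma$, this gives a solution of $\dot\eta=(\hat A+N'(\tilde y))\eta+B\upsilon$, $\eta(a)=\xi$, with $Z$-norm at most $C\|\xi\|_\gamma$. Then \eqref{obs} follows from
\begin{equation}\label{dual}
\ip{\phi(a)}\xi=\ip{\phi(b)}{\eta(b)}-\int_a^b\big(\ip g\eta+\ip{B^*\phi}\upsilon\big)dt .\qedhere
\end{equation}
\end{proof}

Part (i) with $f=0$ proves the last assertion of Theorem~\ref{thm_free}. From now on, $z$ is optimal. Apply (ii) with $\tilde z=z$, $\phi=q$, $g=y-N'(y)^*\hat\La$ and $b=T$. Together with \eqref{adj} and (A1), this gives
\begin{equation}\label{Lbound}
\|\La(t)\|_{-\gamma}\le C,\qquad \|\La(t')-e^{(t'-t)A}\La(t)\|\le C|t'-t|,\qquad t,t'\in[0,T].
\end{equation}
These bounds and $\La(T)=0$ prove the theorem for $T\le2$. We assume $T\ge2$ below.

\subsection{Regularity in time}
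For $0<h\le1$, write $\delta_hz=z(\cdot+h)-z$ on $[0,T-h]$, and set
$$m(h)=h+\sup_{0<k\le h}\|\delta_kz\|_{L^2(0,T-k)} .$$
Let $Q_j$, $j\ge0$, be the spectral projection of $\jA$ on $[2^j,2^{j+1})$.

\begin{lemma}\label{lem_reg}
We have $m(h)\le Ch^r$. Moreover, uniformly in $t$,
\begin{equation}\label{Lreg}
\|\delta_h\La(t)\|_{-\gamma}\le Cm(h),\qquad \|Q_j\La(t)\|_{-\gamma}\le Cm(2^{-j}).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Costate.} The function $\phi=\delta_h\La$ satisfies the equation in Lemma~\ref{lem_corr}(ii) with $\tilde y=y$ and
\begin{equation}\label{gdiff}
g=\delta_hy-(\delta_hN'(y))^*\La(\cdot+h),\qquad \|g\|\le C\|\delta_hy\|,\qquad B^*\phi=\delta_hv .
\end{equation}
By \eqref{Lbound}, $\|\phi(T-h)\|\le Ch$. So \eqref{obs} gives the first bound in \eqref{Lreg}. Using \eqref{Lbound} with $t'=t+h$ or $t'=t-h$, we deduce $\|(e^{hA}-I)\La(t)\|_{-\gamma}\le Cm(h)$. For $h=2^{-j}$ and $j\ge1$, the operator $e^{hA}-I$ is bounded below on the range of $Q_j$, uniformly in $j$. This proves the second bound, which is trivial for $j=0$.

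\smallskip\noindent\emph{Comparison with translates.} The equation gives $\|\dot y\|_{L^2(H_{-1})}\le C$, so $\|\delta_hy\|_{L^2(H_{-1})}\le Ch$. When $\tilde z=z(\cdot\pm h)$, the term containing $R$ in \eqref{id} is therefore bounded by
$$C\|\delta_hy\|^2_{L^2(H_{-\kappa})}\le\tfrac14\|\delta_hz\|_{L^2}^2+Ch^2 .$$
Using \eqref{id} on $[h,T]$ with $\tilde z=z(\cdot-h)$, together with $\ell\ge0$ and $\La(T)=0$, we get
\begin{equation}\label{one}
\tfrac14\|\delta_hz\|_{L^2}^2\le Ch^2+\int_0^h\ell(z)\,dt-\ip{\La(h)}{\delta_hx(0)} .
\end{equation}
If instead we add the identities for $z(\cdot-h)$ on $[h,T]$ and for $z(\cdot+h)$ on $[0,T-h]$, the costs cancel, and
\begin{equation}\label{two}
\tfrac12\|\delta_hz\|_{L^2}^2\le Ch^2+\big[\ip{\delta_h\La}{\delta_hx}\big]_0^{T-h}.
\end{equation}
In both inequalities we use Duhamel's formula
\begin{equation}\label{duh}
\delta_hx(0)=(e^{hA}-I)x^0+\int_0^he^{(h-t)A}F(x)\,dt+L_hu .
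\end{equation}
Its first two terms are $O(h^r)$ and $O(h)$ in $H_\gamma$.

\smallskip\noindent\emph{Exponents below $\frac12$.} Let $0<\rho\le r$ and $\rho<\frac12$. By \eqref{Lbound},
$$\ip{\La(h)}{L_hu}=\int_0^h\ip{u-\bar u+O(h)}{u}\,dt\ge\int_0^h\ell(z)\,dt-Ch .$$
Hence \eqref{one} and \eqref{Lreg} give
$$m(h)^2\le Ch+C\sum_{j\ge0}m(2^{-j})\min\{1,2^jh\}\,2^{-j\rho}.$$
Fix $h_0>0$ and let $P=\sup_{h_0\le h\le1}h^{-\rho}m(h)<\infty$. For $h\ge h_0$, use $m(2^{-j})\le P2^{-j\rho}$ when $2^{-j}\ge h$, and $m(2^{-j})\le Ph^\rho$ otherwise. Since $2\rho<1$, the sum is at most $CPh^{2\rho}$. Thus $P^2\le C(1+P)$ with $C$ independent of $h_0$, and $m(h)\le Ch^\rho$. This finishes the proof if $r<\frac12$.

\smallskip\noindent\emph{The case $r\ge\frac12$.} Then $s<1+\nu$, so $\theta=\gamma-\nu$ satisfies $\theta<1-r\le\frac12$. Suppose that $m(h)\le Ch^\rho$ for some $\rho\in(\theta,r]$; the previous step provides such a $\rho$. By \eqref{Lreg}, $\|Q_j\La\|_{-\nu}\le C2^{-j(\rho-\theta)}$. Summing over $j$ and using \eqref{Lbound}, we find
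$$\|u(t)\|\le C,\qquad \|\delta_h\La(0)\|_{-\nu}\le Ch^{\rho-\theta}.$$
In particular, $\|L_hu\|_\nu\le Ch$. At the other end, $\|\delta_h\La(T-h)\|\le Ch$, and $\|\delta_hx(T-h)\|\le Cm(h)$ by \eqref{loc}. So \eqref{two} yields
$$m(h)^2\le Ch^rm(h)+Ch^{1-\theta+\rho}.$$
We may therefore replace $\rho$ by $\min\{r,(1-\theta+\rho)/2\}$. As $r<1-\theta$, finitely many repetitions lead to $\rho=r$.
\end{proof}

\subsection{Polynomial decay}
For $0\le t\le T/2$, put
$$E(t)=\|z\|_{L^2(t,T-t)},\qquad D(t)=\sup_{[t,T-t]}\|q\|_{-\gamma}.$$
These functions are nonincreasing and uniformly bounded.

\begin{lemma}\label{lem_step}
For every large integer $n$ there are $t_n,C_n>0$ such that, for $t_n\le t\le T/4$,
\begin{align}
E(2t)&\le Cn^{-1/4}\big(E(t)+D(t)\big)+C_nt^{-\beta},\label{Estep}\\
D(2t)&\le C\big(E(t)+n^{-1/2}D(t)\big)+C_nt^{-\beta},\label{Dstep}
\end{align}
where $C$ does not depend on $n$.
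\end{lemma}
\begin{proof}
Let $t\ge2n$, and set
$$L=\frac t{2n},\qquad h=L^{-1/(2\gamma)},\qquad \eps=n^{-1/2}E(t)+h^r .$$
Then $h^r=L^{-\beta}$. The number $\eps$ is as small as we wish if first $n$ and then $t_n$ are chosen large. Denote time averages by $z_h=h^{-1}\int_0^hz(\cdot+k)\,dk$. Lemma~\ref{lem_reg} gives $\|z-z_h\|_{L^2}\le Ch^r$. Averaging the equation, we find
$$Ay_h=h^{-1}\delta_hy-\big(F'(\hat x)y+N(y)+Bv\big)_h .$$
By interpolation, for each interval $I\subset[0,T-1]$,
\begin{equation}\label{bern}
\|y_h\|_{L^2(I;H_\sigma)}\le Ch^{-\sigma}\|z\|_{L^2(I+[0,1])},\qquad 0\le\sigma\le1 .
\end{equation}

\smallskip\noindent\emph{The competitor.} Dividing $[t,2t]$ and $[T-2t,T-t]$ into $n$ equal parts, we find intervals
$$[a,a+2L]\subset[t,2t],\qquad [b-L,b+L]\subset[T-2t,T-t],$$
on each of which $\|z\|_{L^2}\le\eps$. By \eqref{loc}, $\|y(a)\|+\|y(b)\|\le C\eps$. Since $[2t,T-2t]\subset[a,b]$, (A3) implies
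\begin{equation}\label{lower}
\int_a^b\big(\ell(z)-\ell(0)\big)\ge\big[\ip{\hat\La}y\big]_a^b+cE(2t)^2-C\eps^2 .
\end{equation}
Let $\chi$ be the continuous function that vanishes outside $[a,b]$, equals one on $[a+L,b-L]$, and is affine in between. Put
$$\tilde z=z-\chi z_h=(1-\chi)z+\chi(z-z_h).$$
Then $\|\tilde z\|_Z\le C$, $\|\tilde z\|_{L^2(a,b)}\le C\eps$ and $\|\tilde z-z\|_{L^2}\le E(t)$. The defect of $\tilde z$ vanishes outside $[a,b]$. On $[a,b]$ it is
\begin{equation}\label{defect}
f=(1-\chi)N(y)+\chi\big(N(y)-N(y)_h\big)-N(\tilde y)-\dot\chi\,y_h .
\end{equation}
By \eqref{Nest} and \eqref{bern}, the norms of these four terms in $L^1(a,b;H_\gamma)$ are at most $C\eps^2$, $Ch^r$, $C\eps^2$ and $CL^{-1/2}h^{-\gamma}\eps=C\eps$. Lemma~\ref{lem_corr}(i) thus gives a trajectory $z'$ starting at $x^0$, with $\|z'-\tilde z\|_Z\le C\eps$.

\smallskip\noindent\emph{Proof of \eqref{Estep}.} Let $W(\tilde z)$ be the last integral in \eqref{id}, taken over $[0,T]$. The boundary terms at $0$ and $T$ vanish for both $\tilde z$ and $z'$. Optimality therefore means $W(z')\ge0$. By \eqref{Nest},
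$$|W(z')-W(\tilde z)|\le C\|z'-\tilde z\|_{L^2}\big(\|z'-z\|_{L^2}+\|\tilde z-z\|_{L^2}\big)\le C\eps\big(\eps+E(t)\big).$$
On the other hand, write $\La=\hat\La+q$ and use \eqref{id}, \eqref{id0} and \eqref{lower}:
$$W(\tilde z)=\int_a^b\big(\ell(\tilde z)-\ell(z)+\ip\La f\big)\le-cE(2t)^2+C\eps^2+C\eps D(t).$$
Hence $E(2t)^2\le C\eps\,(\eps+E(t)+D(t))$. Young's inequality gives \eqref{Estep}.

\smallskip\noindent\emph{Proof of \eqref{Dstep}.} By \eqref{qeq} and \eqref{Lbound}, $\dot q=-\hat A^*q+g$ with $\|g\|\le C\|y\|$. Thus
$$Aq_h=h^{-1}\delta_hq+F'(\hat x)^*q_h-g_h .$$
On $[t,T-t-1]$, it follows that
$$\|q_h\|\le h^{-\gamma}\|q_h\|_{-\gamma}+h^{1-\gamma}\|q_h\|_{1-\gamma}\le Ch^{-\gamma}D(t)+\|g_h\| .$$
Let $t_0\in[2t,T-2t]$, and let $\psi$ decrease affinely from $1$ to $0$ on $[t_0,t_0+t/2]$. Applying \eqref{obs} with $\tilde z=0$ to $\phi=\psi q_h$ on this interval, we obtain
$$\|q_h(t_0)\|_{-\gamma}\le CE(t)+Ct^{-1/2}h^{-\gamma}D(t).$$
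Here $t^{-1/2}h^{-\gamma}=(2n)^{-1/2}$. Finally, $\|q(t_0)-q_h(t_0)\|_{-\gamma}\le Ch^r$ by Lemma~\ref{lem_reg}.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm_free}}
Let $\Phi=E+D$. Combining \eqref{Estep} at time $t$ with \eqref{Dstep} at time $2t$, we get
$$\Phi(4t)\le C_1n^{-1/4}\Phi(t)+C_nt^{-\beta},\qquad t_n\le t\le T/8,$$
with $C_1$ independent of $n$. Fix $n$ so large that $C_1n^{-1/4}\le\frac12\,4^{-\beta}$. Then $\Psi(t)=t^\beta\Phi(t)$ satisfies $\Psi(4t)\le\frac12\Psi(t)+C$, and it is bounded for $t\le4t_n$. So $\Phi(t)\le C(1+t)^{-\beta}$ on $[0,T/2]$. Together with \eqref{loc}, this proves \eqref{main}.

If $s>2\gamma-\nu$, then $\theta=\gamma-\nu<r$. Lemma~\ref{lem_reg} and $\hat\La\in H_1$ give $\|Q_jq\|_{-\gamma}\le C2^{-jr}$. Splitting at a frequency $\lambda\ge1$, we find
$$\|v(t)\|\le C\|q(t)\|_{-\nu}\le C\lambda^\theta\big(\|q(t)\|_{-\gamma}+\lambda^{-r}\big).$$
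The choice $\lambda=(1+d)^{1/(2\gamma)}$ yields \eqref{main_u}. \hfill$\square$

\section{Proofs of Theorem~\ref{thm_fixed} and Proposition~\ref{prop_sharp}}\label{sec_fixed}
\subsection{Fixed endpoints}
Assume (A5). Then \eqref{Nest} holds with $Y$ in place of $H_\gamma$. For $e\ge0$, put $\Theta=\jA^{-2\gamma}+eI$ and $\eta_\xi(t)=e^{tA}(I-t\Theta)_+\xi$. The spectral theorem gives
\begin{equation}\label{test}
\|\eta_\xi\|_{L^2(0,\infty;H)}\le\|\xi\|_\gamma,\qquad
\|\dot\eta_\xi-A\eta_\xi\|_{L^2(0,\infty;Y)}\le\|\xi\|_\gamma+\sqrt e\,\|\xi\|_{2\gamma},
\end{equation}
where the last term is omitted if $e=0$.

\begin{lemma}\label{lem_exact}
Assumption {\rm(A5)} implies {\rm(A4)}. Moreover, there are $\eps_1,C>0$ with the following property. Let $\tilde z$ have defect $f$ on $I=[a,b]$, where $T_0\le b-a\le2T_0$ and $\sup_I\|\tilde y\|\le\eps_1$. Then:
\begin{enumerate}
\item[(i)] the system $\dot\eta=(\hat A+N'(\tilde y))\eta+B\upsilon$ can be steered on $I$ from any $\xi\in Y$ to $0$, with $\|\upsilon\|_{L^2}\le C\|\xi\|_{2\gamma}$;
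\item[(ii)] if $\eps=\|\xi\|_{2\gamma}+\|f\|_{L^2(I;Y)}\le\eps_1$, there is a trajectory $z'$ on $I$ with $y'(a)=\tilde y(a)+\xi$, $y'(b)=\tilde y(b)$ and $\|z'-\tilde z\|_{L^2(I)}+\sup_I\|y'-\tilde y\|\le C\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Exact controllability provides a bounded linear map from $(\xi,k)\in Y\times L^2(I;Y)$ to $(\eta,\upsilon)\in C(I;Y)\times L^2(I;U)$ such that
$$\dot\eta=\hat A\eta+B\upsilon+k,\qquad \eta(a)=\xi,\qquad \eta(b)=0 .$$
Parts (i) and (ii) follow from the contraction principle, applied to $k=N'(\tilde y)\eta$ and to $k=N(\tilde y+\eta)-N(\tilde y)-f$. For (A4), let $\xi\in H_\gamma$ and $e=0$. By \eqref{test}, $k=\hat A\eta_\xi-\dot\eta_\xi$ belongs to $L^2(0,\infty;Y)$. On each interval $[jT_0,(j+1)T_0]$, add to $(\eta_\xi,0)$ the pair associated with $(0,k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_fixed}]
Compare $z$ with the trajectory that goes to $\hat x$, waits there, and goes to $x^1$. As in Lemma~\ref{lem_apriori}, this gives $\|z\|_Z\le C$.

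\smallskip\noindent\emph{Costate.} By \eqref{loc}, there is $L_0$ such that every interval $I\subset[0,T]$ of length $L_0$ contains an interval of length $T_0$ on which $\|y\|\le\eps_1$. Let $T\ge L_0+2$. The propagator of $A+F'(x)$ and its inverse are uniformly bounded on $Y$ over times at most $L_0$. By Lemma~\ref{lem_exact}(i), the linearization along $x$ is therefore exactly controllable in $Y$ on each such $I$, with uniform cost.

In particular, the $C^1$ map $u\mapsto x(T)\in Y$ has surjective derivative. The Lagrange multiplier rule gives $\La\in C([0,T];H_{-2\gamma})$ satisfying \eqref{adj}. Here $B^*\La\in L^2$ is defined by density of the final data in $H$, using the dual form of \eqref{adm}. Identities \eqref{id} and \eqref{dual} extend by the same density argument. Taking $\eta(b)=0$ in \eqref{dual}, we see that solutions of $\dot\phi=-(A+F'(x))^*\phi+g$ satisfy
\begin{equation}\label{obs2}
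\sup_I\|\phi\|_{-2\gamma}\le C\big(\|g\|_{L^2(I)}+\|B^*\phi\|_{L^2(I)}\big),\qquad |I|=L_0 .
\end{equation}
For $\phi=q$, this bounds $\La$ in $H_{-2\gamma}$. Hence \eqref{gdiff} and \eqref{two} remain valid.

\smallskip\noindent\emph{Regularity.} Let $T^{-1/(2\gamma)}\le h\le1$, $0<k\le h$ and $\phi=\delta_k\La$. Summing the squares of \eqref{obs2} over intervals, and recalling that $F'(x)^*$ maps $H_{-2\gamma}$ into $H$, we get
$$\|\phi\|_{L^2(H_{-2\gamma})}+\|\dot\phi-A\phi\|_{L^2(H)}\le Cm(h).$$
Pair $\phi$ with $\eta_\xi$ for $e=2/T$; this function vanishes for $t\ge T/2$. Since $T^{-1/2}\le h^\gamma$, \eqref{test} gives
$$|\ip{\phi(0)}\xi|\le Cm(h)\big(\|\xi\|_\gamma+h^\gamma\|\xi\|_{2\gamma}\big).$$
By symmetry, the same holds for $\phi(T-k)$. Insert these bounds in \eqref{two}. Using \eqref{adm}, \eqref{duh} and its analogue at $x^1$, we obtain
$$m(h)\le Ch^r+Ch^{\mu+1/2}G(h),\qquad G(h)=h^{-1/2}\big(\|u\|_{L^2(0,h)}+\|u\|_{L^2(T-h,T)}\big).$$
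The triangle inequality gives $\sqrt2\,\|u\|_{L^2(0,h)}\le\|u\|_{L^2(0,2h)}+m(h)$, and likewise at $T$. Also $G(h)\le\sqrt2\,G(2h)$. Consequently,
$$G(h)\le G(2h)+Ch^{-1/2}m(h)\le(1+Ch^\mu)G(2h)+Ch^{r-1/2}.$$
Iterating along $h,2h,4h,\dots$ yields $G(h)\le C(1+h^{r-1/2})\log(2/h)$. Since $r<\mu+\frac12$, we conclude that $m(h)\le Ch^r$ for $T^{-1/(2\gamma)}\le h\le1$.

\smallskip\noindent\emph{Decay.} Define $L,h,\eps,a,b,\tilde z$ as in Lemma~\ref{lem_step}, with $L\ge T_0$. This $h$ lies in the range just treated. From \eqref{defect}, \eqref{bern} with $\sigma=2\gamma$, and $L^{-1}h^{-2\gamma}=1$, we get $\|f\|_{L^2(a,b;Y)}\le C\eps$. Then $\sup_{[a,b]}\|\tilde y\|\le C\eps$ by \eqref{loc}.

Divide $[a,b]$ into intervals with lengths in $[T_0,2T_0]$, and apply Lemma~\ref{lem_exact}(ii) with $\xi=0$ on each. This gives a trajectory $z'$ that equals $z$ outside $[a,b]$ and satisfies $\|z'\|_{L^2(a,b)}\le C\eps$. Optimality, \eqref{id0} and \eqref{lower} imply
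$$E(2t)\le C\eps\le Cn^{-1/2}E(t)+C_nt^{-\beta}.$$
Iterating as before and using \eqref{loc}, we obtain \eqref{main_fixed}.
\end{proof}

\subsection{Optimality of the exponent}
\begin{proof}[Proof of Proposition~\ref{prop_sharp}]
Take $k$ large and drop the index from $\lambda_k$ and $e_k$. Projecting $e$ on the spectral subspace of $-iA$ for $[\lambda-1,\lambda+1]$ changes it by $O(\lambda^{-2\gamma})$. We may thus assume that $e$ lies in this subspace, so that $\bar e\perp e$. Put $x^0=\lambda^{-s}(e+\bar e)$ and $\eps=\lambda^{\gamma-s}$. Then $\|x^0\|_s\le C$. Lemma~\ref{lem_corr}(i) with $\tilde z=0$ gives $\cV(x^0)\le C\eps$, so every optimal trajectory has $\|z\|_{L^2}\le C\eps$.

The function $a(t)=e^{-i\lambda t}\ip{x(t)}e$ satisfies $|\dot a|\le C\lambda^{-2\gamma}\|z\|+C\lambda^{-\gamma}\|x\|^2$. Therefore
$$|a(t)-\lambda^{-s}|\le C\lambda^{-s}\big(\lambda^{-\gamma}\sqrt t+\eps\big).$$
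Let $t_k=c_0\lambda^{2\gamma}$ with $c_0$ small. Then $\mathrm{Re}\,a\ge\frac12\lambda^{-s}$ on $[0,2t_k]$. As $\eps\asymp t_k^{-\beta}$, the first inequality follows.

For the second, differentiate $e^{-i\lambda t}\ip{\La(t)}e$ using \eqref{adj}, and integrate over $[t_k,2t_k]$. With $D_k=\max_{[t_k,2t_k]}\|\La\|_{-\gamma}$, this gives
$$\tfrac12t_k\lambda^{-s}\le CD_k\big(\lambda^\gamma+t_k\lambda^{-\gamma}+\eps\sqrt{t_k}\big)\le CD_k\lambda^\gamma .$$
Thus $D_k\ge c\,\eps$.
\end{proof}

\section{Dissipativity and finite-cost conditions}\label{sec_crit}

\begin{lemma}\label{lem_diss}
Assume {\rm(A1)}. For each $M$ there is $\eps>0$ such that every steady extremal with $\|\hat x\|\le M$ and $\|\hat\La\|_1\le\eps$ satisfies {\rm(A3)}. If $F=0$, every steady extremal satisfies {\rm(A3)}.
\end{lemma}
\begin{proof}
Take $S=\psi(\|y\|^2)\ip{\hat\La}y$, where $\psi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Along a trajectory,
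$$\ell(z)-\ell(0)=\tfrac12\|z\|^2+\ip{\hat A^*\hat\La}y+\ip{B^*\hat\La}v,\qquad \tfrac d{dt}\|y\|^2=2\ip y{F(x)-F(\hat x)+Bv}.$$
If $\|y\|\le1$, then $\ell(z)-\ell(0)-\dot S=\frac12\|z\|^2-\ip{\hat\La}{N(y)}$. If $\|y\|\ge1$, then $\dot S$ and the linear terms are $O(\eps\|z\|)$, hence $O(\eps\|z\|^2)$. In both cases, $\ell(z)-\ell(0)-\dot S\ge(\frac12-C\eps)\|z\|^2$. For $F=0$, take $S=\ip{\hat\La}y+\eps\|y\|^2$ with $\eps$ small.
\end{proof}

We use the Borichev--Tomilov theorem \cite[Theorem~2.4]{BT} in the following form. If $G$ generates a bounded semigroup on a Hilbert space, has no spectrum on $i\R$, and $\|(i\tau-G)^{-1}\|=O(|\tau|^{\alpha})$ as $|\tau|\to\infty$, then $\|e^{tG}G^{-1}\|=O(t^{-1/\alpha})$.

\begin{lemma}\label{lem_hautus}
Let $A$ be skew-adjoint, $B$ bounded, $0<\gamma\le1$, and
\begin{equation}\label{hautus}
\|\phi\|\le C_0(1+|\tau|)^{2\gamma}\big(\|(i\tau-A)\phi\|+\|B^*\phi\|\big),\qquad \tau\in\R,\ \phi\in H_1 .
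\end{equation}
Then the pair $(A,B)$ satisfies {\rm(A4)}, with $\|(\eta,\upsilon)\|_{L^2}\le C\|\xi\|_\gamma$. The constant depends only on $\gamma$, $C_0$ and a bound for $\|B\|$.
\end{lemma}
\begin{proof}
The problem of minimizing $\int_0^\infty(\|g\|^2+\|B^*\phi\|^2)\,dt$ subject to $\dot\phi=A\phi+g$ has finite cost, as the choice $g=-\phi$ shows. By \cite[Theorem~6.2.4]{CZ}, its Riccati equation has a bounded solution $\Pi\ge0$. Thus $\Pi H_1\subset H_1$ and $A\Pi=\Pi A-\Pi^2+BB^*$ on $H_1$. The operator $G=A-\Pi$ generates a contraction semigroup. The Riccati equation gives the classical return difference identity
$$\|(i\tau-G)\phi\|^2=\|(i\tau-A)\phi\|^2+\|B^*\phi\|^2 .$$
Boundary points of the spectrum are approximate eigenvalues, so \eqref{hautus} shows that the Borichev--Tomilov theorem applies with $\alpha=2\gamma$.

Since $D(G^{*2})=H_2$, we have $\|\phi\|_{-2}\asymp\|G^{-2}\phi\|$. Hence $\phi(t)=e^{tG}\phi_0$ satisfies
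$$\|\phi(t)\|_{-2}\le C\min\{t^{-1/\gamma}\|\phi_0\|,\|\phi_0\|_{-2}\}.$$
By interpolation, $\|\phi(t)\|_{-2\gamma}\le C\min\{t^{-1}\|\phi_0\|,\|\phi_0\|_{-2\gamma}\}$. Splitting $\phi_0$ spectrally at $\jA^{2\gamma}=t$, we obtain
$$\int_0^\infty\|\phi\|_{-2\gamma}^2dt\le C\int_0^\infty\big\|\min\{t^{-1},\jA^{-2\gamma}\}\phi_0\big\|^2dt\le C\|\phi_0\|_{-\gamma}^2 .$$
Moreover, $\frac d{dt}\ip{\Pi\phi}\phi=-\|\Pi\phi\|^2-\|B^*\phi\|^2$. Integrating the derivative of $\|\phi\|_{-\gamma}^2$ then gives
$$\|\phi_0\|_{-\gamma}^2=2\int_0^\infty\ip{\jA^{-2\gamma}\phi}{\Pi\phi}\,dt\le C\|\phi_0\|_{-\gamma}\|\Pi^{1/2}\phi_0\| .$$
So $\Pi^{1/2}$ has dense range and, by duality, each $\xi\in H_\gamma$ equals $\Pi^{1/2}\zeta$ with $\|\zeta\|\le C\|\xi\|_\gamma$.

The pair $(\eta,\upsilon)=(\Pi\phi,-B^*\phi)$ solves $\dot\eta=A\eta+B\upsilon$, and its $L^2$ norm is at most $\|\Pi^{1/2}\phi_0\|$. Letting $\Pi^{1/2}\phi_0\to\zeta$ gives the required solution. Uniformity of the constant follows by applying the result to an orthogonal sum of systems.
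\end{proof}

\section{Application to a rotating flexible beam}\label{sec_beam}
Consider a clamped-free Euler--Bernoulli beam on a hub of radius $d_0$. The hub has angular velocity $\varpi$, and the control is its angular acceleration. With the centrifugal term retained, the deflection $w(X,t)$, $0\le X\le l$, satisfies (cf.~\cite{BL}, \cite[Chap.~3]{Zuyev})
$$w_{tt}+c^2w_{XXXX}=\varpi^2w-(X+d_0)u,\qquad \dot\varpi=u .$$
In the modal coordinates of \cite[Section~4]{ZT}, this reads
\begin{equation}\label{beam}
\dot\varpi=u,\qquad \dot\xi_k=\omega_k\eta_k,\qquad \dot\eta_k=-\omega_k\xi_k+\varpi^2\omega_k^{-1}\xi_k+b_ku,\qquad k\ge1 .
\end{equation}
The $\omega_k>0$ increase strictly, $\omega_k=c_1(2k-1)^2+o(1)$ with $c_1>0$, and $|b_k|\asymp1/k$. The state is $x=(\varpi,\xi,\eta)\in H=\R\times\ell^2\times\ell^2$, and
$$H_{\sigma/2}=\R\times V_{0,\sigma},\qquad V_{0,\sigma}=\Big\{(\xi,\eta):\sum_k|b_k|^{-2\sigma}(\xi_k^2+\eta_k^2)<\infty\Big\}.$$

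\begin{theorem}\label{thm_beam}
Let $\bar x=(\bar\varpi,\bar\xi,\bar\eta)$ with $|\bar\varpi|\ne\omega_k$ for all $k$, and let $(\bar\xi,\bar\eta,\bar u)$ be sufficiently small, depending on $\bar\varpi$. Put $\hat x=(\bar\varpi,0,0)$, $\hat u=0$, $\gamma=\frac14$ and $\beta=\sigma-\frac12$.
\begin{enumerate}
\item[(i)] If $\frac12<\sigma<\frac52$, then for every $x^0\in\R\times V_{0,\sigma}$ the free-endpoint solutions satisfy \eqref{main}. They also satisfy $|u(t)|\le C(1+d)^{-\beta'}$ for each $\beta'<\beta$. For the zero target, $\beta$ is optimal in the sense of Proposition~\ref{prop_sharp}.
\item[(ii)] If $1\le\sigma<\frac52$, then for all $x^0,x^1\in\R\times V_{0,\sigma}$ and all large $T$, fixed-endpoint solutions exist and satisfy \eqref{main_fixed}.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The assumptions.} Let $\Omega=\mathrm{diag}(\omega_k)$. The map $F(x)=(0,0,\varpi^2\Omega^{-1}\xi)$ is a continuous polynomial from $H_{-1/2}$ to $Y=H_{1/2}$. The control determines $\varpi$, and the remaining equations are then linear, so (A2) holds. A steady extremal is given by $\hat\La=(\La_0,\La_1,\La_2)$, where
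$$\La_1=-\Omega^{-1}\bar\eta,\qquad \La_2=(\Omega-\bar\varpi^2\Omega^{-1})^{-1}\bar\xi,\qquad \La_0=-\bar u-\ip b{\La_2}.$$
Lemma~\ref{lem_diss} gives (A3).

We have $B\in\mathcal L(\R,H_\nu)$ for all $\nu<\frac14$, so $\|L_hu\|_\nu\le Ch^{1/2}\|u\|_{L^2}$. Divide the indices into residue classes modulo $\lceil h^{-1/2}\rceil$. In each class the frequencies have gaps at least $c/h$. The direct Ingham inequality \cite{KL}, rescaled to $(0,h)$ and summed over the classes, gives
$$\|L_hu\|_{1/2}^2\le Ch\|u\|_{L^2}^2+C\sum_k\Big|\int_0^he^{i\omega_kt}u\,dt\Big|^2\le Ch^{1/2}\|u\|_{L^2}^2 .$$
By interpolation, \eqref{adm} holds for every $\mu<\frac12$.

In the linearized system, the modes with $\omega_k>|\bar\varpi|$ are, after rescaling $\xi_k$, oscillators with uniformly separated frequencies $(\omega_k^2-\bar\varpi^2)^{1/2}$. They are exactly controllable in $V_{0,1}$ by Ingham's inequality (see \cite[Proposition~2.1]{ZT}). The hub and the other modes form a finite-dimensional system with simple real eigenvalues, which is controllable since $b_k\ne0$. An exactly controllable system and a controllable finite-dimensional system with disjoint spectra are simultaneously exactly controllable \cite{TW}. This proves (A5), and hence (A4).

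\smallskip\noindent\emph{Global approximate controllability.} Let $\mathcal X$ be $H_{1/4}$ or $H_{1/2}$. We claim that the reachable set from any point of $\mathcal X$ is dense in $\mathcal X$. For a fixed control, the flow is a homeomorphism of $\mathcal X$. Constant controls join any point to $\mathcal X_0=\{x\in\mathcal X:\varpi=0\}$, forward or backward in time. It thus suffices to show that $\mathcal R=\mathcal X_0$, where $\mathcal R$ is the closure of the set of points of $\mathcal X_0$ reachable from a given point of $\mathcal X_0$.

The set $\mathcal R$ is invariant under every control with zero integral, and in particular under $e^{tA}$ for $t\ge0$. The orbits of $e^{tA}$ are almost periodic, so $\mathcal R$ is also invariant for $t<0$. This is the usual recurrence argument of geometric control. For $\psi\in C_c^\infty(0,L)$, the control $\eps\dot\psi$ gives $\varpi=\eps\psi$ and sends $x\in\mathcal X_0$ to
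$$e^{LA}\big(x+\eps g_\psi+O(\eps^2)\big),\qquad g_\psi=\int_0^Le^{-tA}B\dot\psi(t)\,dt,$$
uniformly for bounded $x$. Taking $\eps=1/n$, iterating $n$ times and letting $n\to\infty$, we get $\mathcal R+g_\psi\subset\mathcal R$.

The vectors $g_\psi$, $\psi\in C_c^\infty(0,\infty)$, form a subspace of $\mathcal X_0$. If $\phi\in\mathcal X_0'$ annihilates it, then $B^*e^{tA}\phi$ is constant for $t>0$. Ingham's inequality for the frequencies $0,\pm\omega_k$ forces $\phi=0$. The subspace is therefore dense, which proves the claim.

\smallskip\noindent\emph{Conclusion.} Since $\cV$ is finite near $\hat x$ in $H_{1/4}$, it is finite on all of $H_{1/4}$. Theorem~\ref{thm_free}, with $s=\sigma/2$ and $\nu$ close to $\frac14$, gives the estimates in (i). The eigenvectors of $A$ satisfy the hypothesis of Proposition~\ref{prop_sharp}, because $|b_k|\asymp\omega_k^{-1/2}$.

The claim for $H_{1/2}$ and Lemma~\ref{lem_exact}(ii) with $\tilde z=0$ show that every point of $Y$ can be steered exactly to each of $(\pm\bar\varpi,0,0)$. System \eqref{beam} is invariant under $(\varpi,\xi,\eta,u)(t)\mapsto(-\varpi,\xi,-\eta,u)(-t)$. Hence every point of $Y$ can also be reached from $\hat x$, and Theorem~\ref{thm_fixed} gives (ii).
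\end{proof}

\begin{remark}
The theorem includes speeds $|\bar\varpi|>\omega_1$, at which the straight beam is unstable. For the linear model of \cite{ZT}, where $\varpi$ is absent and $F=0$, both conclusions hold for arbitrary targets, by the second part of Lemma~\ref{lem_diss}.
\end{remark}

\section{Application to waves without geometric control}\label{sec_wave}
Let $\mathcal M$ be a closed connected Riemannian surface, $p\ge3$ an odd integer, and $a\in C^\infty(\mathcal M;\R)$ not identically zero. Consider
$$w_{tt}-\Delta w+w+w^p=a\,u,\qquad x=(w,w_t),\qquad U=L^2(\mathcal M).$$
Here $H_s=H^{1+s}(\mathcal M)\times H^s(\mathcal M)$ and $\nu=0$.

\begin{theorem}\label{thm_wave}
Let the target be sufficiently small in $H\times U$, and let the endpoint be free.
\begin{enumerate}
\item[(i)] Let $\mathcal M$ be a rectangular flat torus and $\frac12<s<1$. Then \eqref{main} holds with $\gamma=\frac12$ and $\beta=s-\frac12$ for all $x^0\in H_s$ with $\cV(x^0)<\infty$, in particular if $\|x^0\|_{1/2}$ is small. If the target is zero and $a$ vanishes on a strip parallel to a coordinate axis, this exponent is optimal in the sense of Proposition~\ref{prop_sharp}.
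\item[(ii)] Let $\mathcal M$ have negative curvature. Then, for every $s>0$, $x^0\in H_s$ and $\beta>0$, there is $C$ such that, for all $T$, every optimal solution satisfies
$$\|x(t)-\hat x\|+\|u(t)-\hat u\|\le C(1+d)^{-\beta},\qquad t\in[0,T].$$
\end{enumerate}
\end{theorem}
\begin{proof}
In dimension two, the $p$-fold product is bounded from $H^{1-\kappa}$ to $H^{1-p\kappa}$ for $0<\kappa<1/p$. So (A1) holds for every $\gamma<1$. The energy identity gives (A2).

Steady extremals are the solutions of
$$\big(Ax+F(x)+BB^*\La,\ x+A\La-F'(x)^*\La\big)=(-B\bar u,\bar x).$$
The derivative at $0$ of the left-hand side is an isomorphism from $H_1^2$ to $H^2$. Indeed, eliminating $x$ leaves the operator $A^*A+BB^*$, which is coercive on $H_1$. The inverse function theorem and Lemma~\ref{lem_diss} give (A3), with $\hat x=(\hat w,0)$ small in $H_1$. The potential $V=p\hat w^{p-1}\ge0$ is thus small in $L^\infty$.

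Put $P=(-\Delta+1+V)^{1/2}$. We claim that
\begin{equation}\label{schr}
\|\varphi\|_{L^2}\le C\big(\|a\varphi\|_{L^2}+(1+\tau)^{2\gamma-1}\|(P^2-\tau^2)\varphi\|_{L^2}\big),\qquad\tau\ge0,
\end{equation}
for $\gamma=\frac12$ in case (i), and for all $\gamma\in(0,\frac12]$ in case (ii). On the torus with $V=0$, this is \cite[Theorem~1]{BBZ}, and a small $V$ can be absorbed. In negative curvature, \cite[Theorem~2]{DJN} states that, for large $\tau$,
$$\|\varphi\|_{L^2}\le C\|a\varphi\|_{L^2}+C\tau^{-1}\log\tau\,\|(-\Delta-\tau^2)\varphi\|_{L^2}.$$
Any bounded potential can be absorbed here. For bounded $\tau$, \eqref{schr} follows from compactness and unique continuation for eigenfunctions. In both cases, absorption shows that the constant for $\gamma=\frac12$ is uniform in small $V$.

In the equivalent norm $(\|Pw\|^2+\|w_t\|^2)^{1/2}$, the operator $\hat A$ is unitarily equivalent to $\mathrm{diag}(iP,-iP)$, and $B^*\phi=a(\phi_++\phi_-)/\sqrt2$. For $\tau\ge0$, put $g=\|(i\tau-\hat A)\phi\|$ and $\varphi=\mathbf 1_{|P-\tau|\le1}\phi_+$. Then
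$$\|\phi_-\|+\|\phi_+-\varphi\|\le2g,\qquad \|(P^2-\tau^2)\varphi\|\le(2\tau+1)g .$$
So \eqref{schr} implies \eqref{hautus} for $\hat A$; negative $\tau$ are symmetric. The scales of $A$ and $\hat A$ agree for indices in $[0,1]$, and Lemma~\ref{lem_hautus} gives (A4).

For $\gamma=\frac12$ all constants are uniform in the target. Lemma~\ref{lem_corr}(i) with $\tilde z=0$ therefore shows that, for small targets, $\cV$ is finite on a neighborhood of $0$ in $H_{1/2}$. Theorem~\ref{thm_free} now gives the estimate in (i). For optimality, normalize the vectors $((i\lambda)^{-1}\varphi,\varphi)$, where $\varphi=\varphi_0(X_1)e^{i\lambda X_2}$ is smooth and supported in the strip, and apply Proposition~\ref{prop_sharp}.

In case (ii), we may assume $s<1$. Let $0<\gamma<\min\{s,\frac12\}$, and use the feedback $u=-aw_t$. Since \eqref{hautus} holds for $A$ with every positive exponent, \cite[Theorem~1.1]{CPSST} shows that $e^{t(A-BB^*)}$ decays faster than any power of $t$ in $\mathcal L(H_1,H)$. By interpolation, the same is true in $\mathcal L(H_s,H_\gamma)$.

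Joly and Laurent \cite{JL} proved that, on a compact surface with such linear decay, and for an analytic defocusing nonlinearity of polynomial growth, every solution of the damped semilinear equation tends to $0$ in $H$. Thus $F(x(t))\to0$ in $H_s$, and Duhamel's formula gives $x(t)\to0$ in $H_\gamma$. The set $\{\cV<\infty\}$ is open in $H_\gamma$ and contains $0$, so $\cV(x^0)<\infty$. Finally, apply Theorem~\ref{thm_free}. The decay exponents in \eqref{main} and \eqref{main_u} tend to infinity as $\gamma\to0$.
\end{proof}

\section{Conclusion}
Under (A1)--(A4), a uniform bound on the integral deviation from the steady optimum improves, for regular data of any size, to a pointwise polynomial turnpike estimate. The exponent depends only on the regularity of the data and on the regularity needed for finite linear cost. No spectral gap or Riesz basis is involved.

Several questions are left open:
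\begin{itemize}
\item Optimality is proved for the costate and the mean-square deviation, with a free endpoint. The state at a single time may decay faster, and we do not claim that the upper bounds on $s$ are necessary.
\item Bilinear systems, such as the controlled Schr\"odinger equation, have no smoothing and are not covered. Remark~\ref{rem_smooth} suggests that their rates need not be those of the linearization.
\item On the torus, the theorem reduces the large-data problem to the finiteness of $\cV$, which we have verified only for small data.
\end{itemize}

\end{document}
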